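\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Construction}{Construction}
\newtheorem{Assumption}{Assumption}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Extracting Randomness from Hidden Markov Processes in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A variable-length extractor reads an unknown process until it has seen enough randomness, and then outputs $m$ almost uniform bits. Its efficiency is $m$ divided by the entropy of what it has read. We ask how close to Shannon's limit of $1$ such an extractor can come in polynomial time. It must be correct for every binary hidden Markov source with at most $m^\sigma$ states and min-entropy rate at least $1-\beta$, where $0<\sigma,\beta<1$ are constants. For $\sigma<1/2$, unlimited computation approaches Shannon's limit. We construct seedless polynomial-time extractors that guarantee efficiency arbitrarily close to $\max\{1-\beta,1-\sigma/2\}$ on every fixed source of this kind. Assuming that sparse noisy parities are hard below the spectral threshold, we prove that no polynomial-time extractor exceeds this value, even on a fair coin. For $\sigma<1/2$, our extractors also approach efficiency $1-\sigma/(2-2\sigma)$ uniformly over the whole class. The same arguments determine, to first order in $\sigma$ and under the same assumption, the best competitive ratio of polynomial-time compression against hidden Markov sources.
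\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} consider the computational cost of turning an unknown stochastic process into random bits without wasting its entropy. When the process is known, the interval algorithm of Han and Hoshi \cite{HH} loses only a constant number of bits. When it is an unknown coin or an unknown Markov chain, the line of work started by von Neumann \cite{vN,Elias,Blum,SW} reaches Shannon's limit asymptotically. A physical device, however, has an internal state that its output does not reveal. For stationary sources, universal methods give bits that are fair in the weak sense of normalized divergence \cite{VKV,Gar}. Extractors for small-space sources \cite{KRVZ} and samplable sources \cite{TV,BCGSZ} give small statistical distance. But they read a fixed number of symbols and extract only the entropy promised in advance.

Zhou and Bruck \cite{ZB} proposed variable-length extractors to avoid this waste. They measured \emph{efficiency} as the output length divided by the entropy of the input that is read. For arbitrary processes with uncertainty $\beta$ relative to a known model, they identified $1-\beta$ as the best efficiency. They also suggested using the Lempel--Ziv parsing to decide when to stop, and they showed how a hidden Markov structure removes the need for a seed.

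This leaves a basic question. If the source is hidden Markov, the loss $\beta$ need not be paid, because the extractor can check the entropy against the data. How much of the entropy can it certify in polynomial time? We study the following model.

\begin{Definition}
An \emph{$S$-state source} is given by a probability row vector $\pi$ and nonnegative $S\times S$ matrices $A_0,A_1$ whose sum is stochastic. In state $\lambda$ it emits the bit $c$ and moves to $\lambda'$ with probability $A_c(\lambda,\lambda')$. A prefix $x$ has probability
$$P(x)=\pi A_x\one,\qquad A_x=A_{x_1}\cdots A_{x_{|x|}}.$$
For constants $0<\sigma,\beta<1$, the class $\cH_m$ consists of the sources with at most $m^\sigma$ states that satisfy
\begin{equation}\label{promise}
P(x)\le 2^{-(1-\beta)|x|}\quad\text{whenever }|x|\ge\sqrt m.
\end{equation}
\end{Definition}

Condition (\ref{promise}) is a finite-length form of having uncertainty $\beta$ relative to a fair coin. We do not assume stationarity, ergodicity or mixing. The exponent $\sigma$ is the number of memory bits that the device might have, divided by $\log m$.

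An \emph{extractor for $\cH$} outputs $m$ bits, uses $o(m)$ seed bits, and has an error that tends to zero uniformly over $\cH_m$. Let $X_m$ be the sequence that it reads. As in \cite{ZB}, its efficiency on a fixed source $\cR$ is
$$\eta(\cR)=\liminf_{m\to\infty}\frac{m}{H_{\cR}(X_m)}.$$
A \emph{fixed source} is a finite-state source that does not depend on $m$ and lies in $\cH_m$ for all large $m$. We also consider the \emph{worst-case efficiency}
$$\eta_{\rm w}=\liminf_{m\to\infty}\ \inf_{\cR\in\cH_m}\frac{m}{H_{\cR}(X_m)}.$$

\begin{Theorem}\label{main}
Fix $0<\sigma,\beta<1$ and $\gamma>0$.
\begin{enumerate}
\item If $\sigma<1/2$ and time is unlimited, there is a seedless extractor for $\cH$ with $\eta_{\rm w}\ge1-\gamma$.
\item If sparse noisy parities are hard (Assumption \ref{ass}), every polynomial-time extractor for $\cH$ has efficiency at most
$$\eta^*=\max\{1-\beta,\ 1-\sigma/2\}$$
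on the fair coin.
\item Unconditionally, there is a seedless polynomial-time extractor for $\cH$, with error $m^{-\omega(1)}$, such that $\eta(\cR)\ge\eta^*-\gamma$ for every fixed source $\cR$. If $\sigma<1/2$, it also satisfies
$$\eta_{\rm w}\ge\max\Big\{1-\beta,\ 1-\frac{\sigma}{2-2\sigma}\Big\}-\gamma.$$
\end{enumerate}
\end{Theorem}

Under the assumption, $\eta^*$ is therefore exactly the supremum of the efficiencies that polynomial time can guarantee on all fixed sources. For $\eta_{\rm w}$, our two bounds differ by $O(\sigma^2)$, and we do not close that gap. Some hardness assumption is needed, since the extractor in part 1 runs in polynomial time if $\mathrm{P}=\mathrm{NP}$.

For comparison, a Lempel--Ziv phrase carries about $\log m$ bits, and Ziv's inequality for finite-state sources \cite{ZL,PWZ} deducts at least $\sigma\log m$ bits per phrase. That route guarantees at best $1-\sigma$.

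\begin{Example}
Take $\sigma=1/4$ and $\beta=1/2$. The promise (\ref{promise}) alone gives efficiency $1/2$, and Ziv's inequality gives $3/4$. Our extractors approach $7/8$ on every fixed source and $5/6$ in the worst case. Under Assumption \ref{ass}, polynomial time cannot exceed $7/8$ on a fair coin, although unlimited time approaches $1$.\hfill$\Box$
\end{Example}

The closest earlier results concern learning and prediction. Kearns et al.\ \cite{KMR} embedded noisy parities in probabilistic automata. Sharan et al.\ \cite{SKLV} and Han, Jiang and Wu \cite{HJW} derived lower bounds for predicting hidden Markov processes from noisy parities and random constraint problems. Daniely and Vardi \cite{DV} used local pseudorandom generators against automata learning. As far as we know, these results fix the relevant exponent only up to constant or slowly growing factors. We use the same kind of embedding, and obtain the exact exponent by overlapping many parity checks and feeding each into the later ones.

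Our first construction certifies entropy by the absence of collisions, an idea familiar for independent samples \cite{Ma,GR}. The second uses the nuclear norm as a relaxation of low rank, together with random projections, as in learning theory \cite{SS,AV}. Low-rank distributions were learned from independent samples in \cite{JO}, and Barak and Moitra \cite{BM} related a similar square-root threshold in tensor completion to random parities. Our second certificate holds for each individual sequence, so it needs no independence between samples.

Section \ref{sec:pre} collects the tools and reduces extraction to the design of a stopping rule. Section \ref{sec:lim} proves parts 1 and 2 of Theorem \ref{main}. Sections \ref{sec:c1} and \ref{sec:c2} give the two constructions behind part 3, and a consequence for compression. Section \ref{sec:samp} treats sources that are bounded in time rather than in memory, and Section \ref{sec:end} concludes.

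\section{Preliminaries}\label{sec:pre}

Logarithms are binary. Throughout, $m$ is large, $L=\lceil\log m\rceil$ and $S=\lfloor m^\sigma\rfloor$. Implicit constants may depend on the fixed parameters, but not on the source or the input.

\subsection{Extractors}

A variable-length extractor has a complete prefix-free \emph{input set}. It reads bits until they form a member of this set, and maps that member and the seed to $\{0,1\}^m$. Its \emph{error} is the statistical distance of the output from uniform. It runs in polynomial time if the stopping decision and the output on $x$ can be computed in time polynomial in $m+|x|$. It has polynomial size if they can be computed by circuits of such size.

We use two fixed-length extractors.

\begin{Lemma}[\cite{GUV}]\label{guv}
For every constant $\alpha>0$, there is a polynomial-time seeded extractor that outputs $m$ bits with error $\epsilon$ from any $n$-bit source of min-entropy at least $(1+\alpha)m$. Its seed has $O(\log(n/\epsilon))$ bits.
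\end{Lemma}

\begin{Lemma}[\cite{KRVZ}]\label{krvz}
For every constant $\delta>0$, there is a seedless polynomial-time extractor that outputs $\Omega(n)$ bits with error $2^{-n^{\Omega(1)}}$ from any $n$-bit source of min-entropy at least $\delta n$ that is generated by a probabilistic branching program of width $2^{o(n)}$.
\end{Lemma}

\subsection{Sparse Noisy Parities}

A noisy $w$-parity of $z\in\mathbb F_2^v$ consists of a uniformly random set of $w$ coordinates and the sum of $z$ over that set, flipped with probability $\nu$.

\begin{Assumption}\label{ass}
Fix any $w\ge4$ and $0<\nu<1/2$. Consider $\lfloor v^{(w-1)/2}\rfloor$ independent noisy $w$-parities of a uniform $z\in\mathbb F_2^v$. For all large $v$, every polynomial-size circuit family has advantage at most $1/2$ in distinguishing them from the same sets labeled with independent fair bits.
\end{Assumption}

This is a case of the usual conjecture that the problem is hard with $v^{w/2-\epsilon}$ equations; see \cite{Feige,Alek,ABW} for its origins. Spectral algorithms succeed at about $v^{w/2}$ equations. Below that point, lower bounds are known for sums of squares \cite{Sch} and for statistical algorithms \cite{FPV}.

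\subsection{Stopping Rules}

Fix a small constant $\alpha>0$, and put
$$k=\lceil(1+\alpha)m\rceil,\quad a=\lceil\sqrt m\rceil,\quad n_0=\Big\lceil\frac{k+a}{1-\beta}\Big\rceil.$$
A \emph{stopping rule} examines the prefixes of its input, up to length $n_0$, and may \emph{fire} at one of them.

\begin{Definition}
A rule is \emph{sound} if, uniformly over all $S$-state sources, the probability that it fires at a prefix $x$ with $P(x)>2^{-k}$ is $m^{-\omega(1)}$.
\end{Definition}

A rule defines an extractor through the cascade of \cite{ZB}.
\begin{enumerate}
\item Apply Lemma \ref{krvz} to the first $a$ bits, to obtain a seed of $O(L^2)$ bits.
\item Run the rule on the bits that follow, until it fires or has read $n_0$ bits. Call this string $X'$.
\item Pad $X'$ with zeros to length $n_0$, and apply Lemma \ref{guv} with $\epsilon=2^{-L^2}$.
\end{enumerate}

\begin{Lemma}\label{cascade}
A sound rule gives a seedless extractor for $\cH$ with error $m^{-\omega(1)}$. It runs in polynomial time if the rule does, and
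$$H(X_m)\le a+H(X')\le a+n_0.$$
\end{Lemma}

\begin{proof}
Let $\lambda$ be the state after $a$ steps. The values of $\lambda$ with probability below $2^{-(1-\beta)a/2}$ have total probability at most $S2^{-(1-\beta)a/2}$. Given any other value, the first $a$ bits have min-entropy at least $(1-\beta)a/2$. They are still generated by a branching program of width $S$, because a Markov chain conditioned on its last state is a time-dependent Markov chain. Hence, up to error $2^{-m^{\Omega(1)}}$, the seed is uniform and independent of $\lambda$, and therefore of all later bits.

The later bits form an $S$-state source $P'$ with the same matrices. Summing (\ref{promise}) over the first $a$ bits gives $P'(x)\le2^{a-(1-\beta)|x|}$, which is at most $2^{-k}$ when $|x|=n_0$. By soundness, $P'(X')\le2^{-k}$ except with probability $m^{-\omega(1)}$. Padding is injective on a prefix-free set, so the padded string is $m^{-\omega(1)}$-close to having min-entropy $k$. Lemma \ref{guv} now applies. The other claims are immediate.
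\end{proof}

\section{Efficiency and Computation}\label{sec:lim}

\subsection{Unlimited Time}

With enough time, the extractor can maximize the likelihood over all sources. We use a standard discretization.

\begin{Lemma}\label{grid}
For $r\ge1$ and $n\ge2$, there is a function $\hat P_{r,n}$ on strings of length at most $n$, computable in time $(rn)^{O(r^2)}$, such that $P(x)\le\hat P_{r,n}(x)$ for every $r$-state source and
$$\sum_{|x|\le n}\hat P_{r,n}(x)\le(rn)^{O(r^2)}.$$
\end{Lemma}

\begin{proof}
Consider the nonnegative triples $(\pi,A_0,A_1)$ whose entries are multiples of $1/(2rn)$, and in which $\pi$ and each row of $A_0+A_1$ sum to at most $1+1/n$. There are $(rn)^{O(r^2)}$ of them. Let $\hat P_{r,n}(x)$ be the largest value of $\pi A_x\one$ among them. Rounding up the entries of any $r$-state source gives such a triple. Each triple has total mass at most $(1+1/n)^{n+1}\le4$ at each length.
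\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 1]
Fire when $\hat P_{S,n_0}(x)\le2^{-k}$. This rule is sound. By Lemma \ref{grid}, at most $2^{k+O(S^2L)}$ strings fail its condition, and $X'$ extends one of them by one bit. For $\sigma<1/2$ this gives $H(X')\le k+o(m)$. Take $\alpha\le\gamma$.
\end{proof}

The condition $\hat P_{S,n_0}(x)>2^{-k}$ is an NP predicate, which explains the remark after Theorem \ref{main}.

\subsection{Polynomial Time}

We now build an $S$-state source that looks like a fair coin but lacks almost $\sigma/2$ bits of entropy per bit. It resembles a noisy convolutional code. Each parity check spans slightly more than $2\log m$ bits, and about $\log S$ checks are in progress at any time.

\begin{Lemma}\label{prg}
Suppose Assumption \ref{ass} holds. Fix $0<\delta<\sigma/2$ and $\zeta>0$, and let $n=\Theta(m)$. For large $m$, there is a distribution over $S$-state sources with the following properties.
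\begin{enumerate}
\item[(a)] Each source has $P(x)\le2^{L-(1-\delta)|x|}$ for all $x$.
\item[(b)] For each source, a set of at most $2^{(1-\delta+2\zeta)n}$ strings contains the first $n$ bits with probability $1-o(1)$.
\item[(c)] Polynomial-size circuits have advantage $o(1)$ in distinguishing the first $n$ bits of a random source from uniform bits.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose constants $w\ge6$, then $J>w$, and $\nu<1/4$, such that
$$\frac{\delta w+2}{w/2-1}<\sigma,\qquad \delta w+1<\zeta J,\qquad h(2\nu)\le\zeta,$$
where $h$ is the binary entropy function. Let $b=\lceil\log n/(w/2-1)\rceil$, so that $b\le L$.

The source emits independent frames. A frame consists of $J$ symbols $Y_1,\dots,Y_J\in\mathbb F_2^b$. Position $t$ is a \emph{check} if $t>w$ and $\lfloor\delta t\rfloor>\lfloor\delta(t-1)\rfloor$. At all other positions $Y_t$ is uniform. At a check,
\begin{equation}\label{check}
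Y_t=\sum_{i=1}^{w}T_{t,i}(Y_{t-i})+E_t,
\end{equation}
where $E_t$ consists of fresh Bernoulli$(\nu)$ bits. The tables $T_{t,i}:\mathbb F_2^b\to\mathbb F_2^b$ are chosen uniformly and independently. They are the same in all frames, and they specify the source.

While it emits $Y_t$, the source stores its position in the frame, the symbol $Y_t$, and the partial sums in (\ref{check}) for the checks in $(t,t+w]$. There are at most $\delta w+1$ such checks. The tables are part of the transition matrices and take no memory. So the number of states is at most $Jb\,2^{b(\delta w+2)}\le S$.

A prefix $x$ contains at most $\delta(|x|+b)$ check bits. Each of its other bits is fair given the past, which proves (a).

A frame has at least $\delta J-\delta w-1>(\delta-\zeta)J$ checks. So at most $(1-\delta+\zeta)n$ of the first $n$ bits are outside the checks. These bits and the noise determine the prefix. With probability $1-o(1)$ the noise has weight at most $2\nu n$, and there are at most $2^{\zeta n}$ such patterns. This proves (b).

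For (c), call an \emph{instance} a list of $n$ independent samples
$$\Big(y_1,\dots,y_w,\ \sum_{i=1}^wT_i(y_i)+e\Big),$$
where the $y_i\in\mathbb F_2^b$ are uniform, $e$ is Bernoulli$(\nu)$, and the uniformly random tables $T_i:\mathbb F_2^b\to\mathbb F_2$ are common to the list. We claim that, for large $m$, polynomial-size circuits distinguish an instance from uniform with advantage less than $b^{-2}$.

To see this, take the problem in Assumption \ref{ass} with $v=w2^b$. It has at least $2^{b/2}n$ equations, and $m$ is polynomial in $v$. Split the variables into $w$ groups of size $2^b$, and keep the equations with one variable in each group. Each equation is kept with probability at least $w!/w^w$. So with probability $1-o(1)$ we can form $b^5$ batches of $n$ equations. In each batch, add a fresh uniform vector to the secret by adjusting the labels. In the planted case the batches are now independent instances, and in the other case they are uniform. Given a circuit with advantage $b^{-2}$, run it on every batch and compare the number of acceptances with a threshold. By Hoeffding's inequality the advantage becomes $1-o(1)$. This proves the claim.

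Now order the check bits of a frame by time. In hybrid $r$, the first $r$ check bits of every frame are replaced by fair bits, and the later ones are computed from (\ref{check}). In hybrids $r-1$ and $r$, everything in a frame before check bit $r$ is uniform. The table coordinates used by this bit are used by no other bit of the frame. We can therefore take this bit, and the $w$ symbols on which it depends, from one sample of a challenge, and generate the rest of the frame ourselves. An instance produces hybrid $r-1$, and a uniform challenge produces hybrid $r$. The first hybrid is our source and the last is uniform. The total advantage is at most $Jb\cdot b^{-2}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
On the fair coin, $H(X_m)=E|X_m|$. Suppose the efficiency there exceeds $\eta^*$. Then there are $0<\delta<\min\{\beta,\sigma/2\}$ and $\zeta>0$ such that, for large $m$,
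$$E|X_m|\le\frac{m}{1-\delta+4\zeta}.$$
Put $n=\lfloor m/(1-\delta+3\zeta)\rfloor$. By Markov's inequality, the extractor stops within $n$ fair bits with probability at least a constant $c>0$.

A polynomial-size circuit decides this event. By (c), it has probability at least $c-o(1)$ under some source in Lemma \ref{prg}. By (a) and $\delta<\beta$, that source lies in $\cH_m$. By (b), with probability at least $c-o(1)$ the output falls in a fixed set of size
$$2^{(1-\delta+2\zeta)n+o(m)}=2^{m-\Omega(m)},$$
where $o(m)$ accounts for the seed. So the error does not tend to zero, a contradiction.
\end{proof}

\section{Construction I: Phrases Without Collisions}\label{sec:c1}

Phrases emitted from the same hidden state have the same distribution. If many of them were likely, two would coincide. The absence of repetitions thus certifies about $\log(m^2/S)$ bits per phrase, although the states are never observed.

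\subsection{Construction}

Put $S_0=\lfloor L^{1/3}\rfloor$, $t=\lceil m/L^2\rceil$, $\theta=4SL^6/m^2$, and
$$N=t+\Big\lceil\frac{k+L^2}{\lfloor\log(1/\theta)\rfloor}\Big\rceil=\frac{(1+o(1))\,k}{(2-\sigma)\log m}.$$

\begin{Construction}\label{c1}
The stopping rule has two steps.
\begin{enumerate}
\item Cut the input into phrases. A phrase $u$ ends as soon as $\hat P_{S_0,L^2}(u)\le m^{-2}$, in which case it is called \emph{full}. Otherwise it ends at length $L^2$.
\item At the end of the $N$th full phrase, fire if these $N$ phrases are distinct. If they are not, never fire.\hfill$\Box$
\end{enumerate}
\end{Construction}

Each evaluation of $\hat P_{S_0,L^2}$ takes time $m^{o(1)}$, so the rule runs in polynomial time. The small model size $S_0$ affects only the parsing. Soundness holds for all $S$-state sources.

\begin{Theorem}\label{sound1}
Construction \ref{c1} is sound.
\end{Theorem}

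\begin{proof}
Fix an $S$-state source and parse its entire output as $u_1u_2\cdots$. Let $\lambda_j$ be the state at the start of $u_j$, and let $P_\lambda$ be the law of the source started in $\lambda$. Given the earlier phrases and $\lambda_1,\dots,\lambda_j$, the phrase $u_j$ has law $P_{\lambda_j}$. We use two nonnegative supermartingales for this filtration, both starting at $1$.

The first is
$$M_j=\frac{P(u_1\cdots u_j)}{\prod_{i\le j}P_{\lambda_i}(u_i)}.$$
Its expected multiplier at step $j$ is at most $\sum_uP(u\mid u_1\cdots u_{j-1})=1$, where the sum is over all possible phrases.

For the second, call $u_j$ \emph{heavy} if it is full and $P_{\lambda_j}(u_j)\ge\theta$. Let $t_\lambda$ count the heavy phrases among the first $j$ that started in state $\lambda$. Set
$$Z_j=\exp\Big(\theta\sum_\lambda\binom{t_\lambda}{2}\Big)$$
if the heavy phrases so far are distinct, and $Z_j=0$ otherwise. Suppose $Z_j>0$ and the next phrase starts in $\lambda$. Let $p$ be the probability that it is heavy, and let $y=\theta t_\lambda$. It repeats an earlier heavy phrase from $\lambda$ with probability at least $y$. Hence the expected multiplier is at most
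$$1-p+(p-y)e^y\le1-p+p(1-y)e^y\le1.$$

By the maximal inequality, both processes always stay below $2^{L^2}$, except with probability $2\cdot2^{-L^2}$. Assume they do, and suppose the rule fires at $x$. If at least $t$ phrases were heavy, convexity and $t\ge2S$ would give
$$\ln Z\ge\frac{\theta t}{2}\Big(\frac tS-1\Big)\ge\frac{\theta t^2}{4S}\ge L^2,$$
which is impossible. So more than $N-t$ phrases have $P_{\lambda_j}(u_j)<\theta$. The bound on $M$ then gives $P(x)\le2^{L^2}\theta^{N-t}\le2^{-k}$.
\end{proof}

\subsection{Efficiency Analysis}

\begin{Theorem}\label{eff1}
On every source with at most $S_0$ states, Construction \ref{c1} satisfies
$$H(X')\le\frac{k}{1-\sigma/2}+o(m).$$
\end{Theorem}

\begin{proof}
Every possible phrase extends by one bit a string with $\hat P_{S_0,L^2}>m^{-2}$. By Lemma \ref{grid}, there are at most $m^{2+o(1)}$ possible phrases.

Let $N'=N+\lceil n_0/L^2\rceil=(1+o(1))N$. Given any past, the future is an $S_0$-state source, so the next phrase equals a specified full phrase with probability at most $m^{-2}$. Hence the probability that two of the first $N'$ phrases are full and equal is at most $(N'/m)^2=o(1)$.

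Suppose this does not happen. If the first $N'$ phrases fit in $n_0$ bits, then at least $N$ of them are full, and the rule fires. If they do not fit, reading ends at length $n_0$. In either case $X'$ is a prefix of the first $N'$ phrases. Therefore
$$H(X')\le1+\log(n_0+1)+N'(2+o(1))\log m+o(1)\,n_0,$$
which is the stated bound.
\end{proof}

\section{Construction II: Pairs of Lempel--Ziv Phrases}\label{sec:c2}

A source that really uses $m^\sigma$ states may produce repetitions even though its entropy is high. We now give a rule whose efficiency does not depend on the source. In this section $\sigma<1/2$.

The probabilities of two consecutive phrases form a matrix of nonnegative rank at most $S$. Optimizing over a convex relaxation of these matrices lets us pay for the hidden state at only every second phrase boundary.

\subsection{Construction}

Let $\Delta=SL^{10}$. Parse the input so that each phrase is the shortest nonempty continuation that has been used as a phrase fewer than $\Delta$ times. The case $\Delta=1$ would be the Lempel--Ziv parsing \cite{ZL}.

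Each phrase extends by one bit either the empty string or a phrase that has been used $\Delta$ times. So an input of length at most $n_0$ has at most $2+2n_0/\Delta$ distinct phrases. Let $D=2^\ell$ be the least power of two that is at least this number, and identify the distinct phrases with indices in $\{1,\dots,D\}$. Then
$$\Delta D=O(m),\qquad \ell=(1-\sigma-o(1))\log m.$$
Put $s=\lceil\log S\rceil$ and $\rho=D\lceil\sqrt S\,\rceil$. For large $m$ we have $s\le\ell\le L$.

Let $x=u_1\cdots u_N$ consist of complete phrases; here $N$ depends on $x$. At most $\Delta2^{\ell/2+1}$ of these phrases have length at most $\ell/2$. Together with concavity of the logarithm, this gives
\begin{equation}\label{few}
N=O(m/L),\qquad \sum_{j}\lceil\log(|u_j|+1)\rceil=o(m).
\end{equation}

The nuclear norm $\|f\|_*$ of a matrix is the sum of its singular values. Equivalently, it is the minimum of $(\sum_u\|a_u\|^2\sum_v\|b_v\|^2)^{1/2}$ over all representations $f(u,v)=\langle a_u,b_v\rangle$ in a Hilbert space.

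\begin{Construction}\label{c2}
Whenever a phrase is completed, do the following for the current prefix $x=u_1\cdots u_N$.
\begin{enumerate}
\item For $i=1,\dots,2\ell$, consider the maximum of
$$F(f)=\sum_{j<N}\min\{1,f(u_j,u_{j+1})\}$$
over the $D\times D$ matrices satisfying
\begin{equation}\label{sdp}
f\ge0\text{ entrywise},\quad\sum_{u,v}f(u,v)\le2^i,\quad\|f\|_*\le\rho.
\end{equation}
Find a feasible $f_i$ whose value is within $1$ of the maximum. Put $V_i=\lceil F(f_i)\rceil+1$ and $V=\sum_iV_i$.
\item Fire if $\kappa(x)\ge k$, where
$$\kappa(x)=\frac{(N-1)(2\ell-s)-V}{2}-2\sum_j\lceil\log(|u_j|+1)\rceil.$$
\end{enumerate}
\end{Construction}

Each problem in step 1 maximizes a concave function with polynomial Lipschitz constant over a semidefinite-representable set. That set has polynomial outer radius and contains an explicit ball of inverse-polynomial radius. So $f_i$ can be found in deterministic polynomial time \cite{GLS}.

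\begin{Lemma}\label{trunc}
Let $q(u,v)=\sum_{\lambda=1}^Sa_\lambda(u)b_\lambda(v)$ be a $D\times D$ matrix with nonnegative factors and total mass at most $1$. For each $i\le2\ell$, some $f$ satisfying (\ref{sdp}) has $f\ge\min\{1,2^iq\}$ entrywise.
\end{Lemma}

\begin{proof}
Take $f(u,v)=\sum_\lambda\min\{1,2^ia_\lambda(u)b_\lambda(v)\}$. Only the norm bound needs proof. For $y,z>0$,
$$\min\{1,yz\}=\big\langle 1_{[0,y]},\ z1_{[0,1/z]}\big\rangle_{L^2(0,\infty)},$$
and the two vectors have squared norms $y$ and $z$. We use the zero vector when $y$ or $z$ is zero. Let $\mu_\lambda=\sum_{u,v}a_\lambda(u)b_\lambda(v)$. The $\lambda$th term of $f$ then has nuclear norm at most $\sqrt{2^i\mu_\lambda}$. By Cauchy--Schwarz, $\|f\|_*\le\sqrt{S2^i}\le\rho$.
\end{proof}

\begin{Theorem}\label{sound2}
For every $S$-state source and every string $x$ of complete phrases with $|x|\le n_0$, we have $P(x)\le2^{-\kappa(x)}$. In particular, Construction \ref{c2} is sound.
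\end{Theorem}

\begin{proof}
For phrases $u,v$ define
$$q(u,v)=\frac{\one^{T}A_uA_v\one}{S(|u|+1)^2(|v|+1)^2},$$
and set $q=0$ on unused indices. Over all strings $u,v$ of two given lengths, the numerators sum to $S$. So $q$ has mass at most $1$. Splitting the numerator according to the state between $u$ and $v$ gives the form required in Lemma \ref{trunc}. That lemma shows that at most $V_i$ indices $j$ have $q(u_j,u_{j+1})\ge2^{-i}$. Summing over $i$,
\begin{equation}\label{levels}
\sum_{j<N}\log\frac1{q(u_j,u_{j+1})}\ge2\ell(N-1)-V.
\end{equation}

For any division of $x$ into segments $y$, the probability $P(x)$ is at most the product of the numbers $\max_\lambda P_\lambda(y)$. Each of these is at most $\min\{1,\one^TA_y\one\}$. Apply this to the pairing $(u_1u_2)(u_3u_4)\cdots$ and to the pairing $u_1(u_2u_3)\cdots$, bounding unpaired phrases by $1$. Multiplying the two bounds gives
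$$P(x)^2\le S^{N-1}\prod_{j\le N}(|u_j|+1)^4\prod_{j<N}q(u_j,u_{j+1}).$$
With (\ref{levels}), this proves the theorem.
\end{proof}

\subsection{Efficiency Analysis}

We must show that the relaxation does not underrate too many strings. We do so by giving a short description of every string on which $V$ is large.

We use the Johnson--Lindenstrauss lemma in the following form. Given $M\ge2$ vectors of squared norm at most $B$, and $0<\epsilon\le B$, there is a linear map to dimension $O(B^2\epsilon^{-2}\log M)$ that changes all their inner products by at most $\epsilon$. It can be found deterministically in time polynomial in the input size and $B/\epsilon$ \cite{EIO}.

\begin{Lemma}\label{sketch}
For each $i$, there is a set $G_i\subseteq\{1,\dots,D\}^2$ such that:
\begin{enumerate}
\item[(a)] $G_i$ can be described in $O(m/L^2)$ bits;
\item[(b)] each row of $G_i$ has at most $L^32^{i-\ell}$ elements;
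\item[(c)] at least $V_i-O(m/L^2)$ indices $j$ have $(u_j,u_{j+1})\in G_i$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $f_i(u,v)=\langle a_u,b_v\rangle$, where $\sum\|a_u\|^2$ and $\sum\|b_v\|^2$ are at most $\rho$. Call row $u$ bad if $\|a_u\|^2>L^2\rho/D$ or if its sum exceeds $L^22^i/D$. Call column $v$ bad if $\|b_v\|^2>L^2\rho/D$. There are at most $3D/L^2$ bad rows and columns. Each phrase is used at most $\Delta$ times, so they contain $O(m/L^2)$ of the pairs $(u_j,u_{j+1})$. Replace their vectors by zero.

The remaining squared norms are $O(L^2\sqrt S)$. Project the vectors to dimension $O(SL^7)$, changing inner products by at most $1/(2L)$. Then round each coordinate to $O(L)$ bits, keeping zeros unchanged, so that the total change is at most $1/L$. Let $\tilde f$ be the resulting matrix of inner products, and let
$$G_i=\{(u,v):\tilde f(u,v)\ge2/L\}.$$

The rounded vectors take $O(DSL^8)=O(m/L^2)$ bits, which gives (a). Every element of $G_i$ lies in a good row and has $f_i\ge1/L$, which gives (b). A pair outside $G_i$, in a good row and a good column, has $f_i<3/L$. Such pairs contribute at most $3N/L=O(m/L^2)$ to $F(f_i)$, which gives (c).
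\end{proof}

\begin{Lemma}\label{code}
Let $\eta_2=1-\sigma/(2-2\sigma)$. There is an injective encoding of the strings $x$ of complete phrases with $|x|\le n_0$ that uses at most $\kappa(x)/\eta_2+o(m)$ bits for $x$.
\end{Lemma}

\begin{proof}
First write down $N$, the first phrase, and the list of distinct phrases, each given by its parent and its last bit. Then describe $G_{\ell+1},\dots,G_{2\ell}$. All this takes $o(m)$ bits.

For each $j<N$, give the least $i>\ell$ with $(u_j,u_{j+1})\in G_i$, followed by the rank of $u_{j+1}$ in row $u_j$ of $G_i$. By Lemma \ref{sketch}(b), this takes $i-\ell+O(\log L)$ bits. If there is no such $i$, say so and give $u_{j+1}$ in $\ell$ bits. In both cases the cost is at most
$$\ell-\#\{i>\ell:(u_j,u_{j+1})\in G_i\}+O(\log L).$$
By Lemma \ref{sketch}(c) and (\ref{few}), the total length is at most $N\ell-\sum_{i>\ell}V_i+o(m)$.

Each pair occurs at most $\Delta$ times, so $V_i\le\min\{N,\Delta2^i\}+2$. Splitting the sum at $i=\ell-\lceil\log L\rceil$ gives
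$$\sum_{i\le\ell}V_i=O(\Delta D/L+N\log L+L)=o(m).$$
The length is therefore at most $N\ell-V+o(m)$.

Finally, $1-s/(2\ell)\ge1/2$. With (\ref{few}), this yields
\begin{align*}
\kappa(x)&\ge\Big(1-\frac{s}{2\ell}\Big)N\ell-\frac V2-o(m)\\
&\ge\Big(1-\frac{s}{2\ell}\Big)(N\ell-V)-o(m).
\end{align*}
The lemma follows, since $1-s/(2\ell)\to\eta_2$ and $|\kappa(x)|=O(m)$.
\end{proof}

\begin{Theorem}\label{eff2}
On every source, Construction \ref{c2} satisfies $H(X')\le k/\eta_2+o(m)$.
\end{Theorem}

\begin{proof}
Remove the last phrase of $X'$, whether or not it is complete. What remains is empty or has $\kappa<k$, so by Lemma \ref{code} it has at most $2^{k/\eta_2+o(m)}$ possible values. The removed part extends an earlier phrase, or the empty string, by one bit. It has at most $2(D+1)$ possible values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 3]
Run Construction \ref{c1}. If $\sigma<1/2$, also run Construction \ref{c2}, and fire as soon as either rule fires. The combined rule is sound by Theorems \ref{sound1} and \ref{sound2}. The string it reads is a function of the string read by either rule alone, so its entropy is no larger. A fixed source has at most $S_0$ states once $m$ is large. The claims now follow from Lemma \ref{cascade} and Theorems \ref{eff1} and \ref{eff2}, with $\alpha\le\gamma$.
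\end{proof}

The same lemmas apply to universal compression. Call an injective code on $\{0,1\}^n$ \emph{$C$-competitive} if it uses at most $C\log(1/P(x))+o(n)$ bits, uniformly over all $x$ and all sources $P$ with at most $n^\sigma$ states. No condition like (\ref{promise}) is needed here.

\begin{Corollary}
Let $0<\sigma<1/2$. There is a $(1/\eta_2)$-competitive code with polynomial-time encoding and decoding. Under Assumption \ref{ass}, no polynomial-time encoder is $C$-competitive for a constant $C<1/(1-\sigma/2)$. Both bounds are $1+\sigma/2+O(\sigma^2)$.
\end{Corollary}

\begin{proof}
The analysis of $\kappa$ uses only $n_0=\Theta(m)$, so we may take $m=n_0=n$. Use the encoding in Lemma \ref{code}, with $O(L)$ extra bits for an incomplete last phrase. Theorem \ref{sound2} bounds its length. The factorization in Lemma \ref{sketch} is needed only to inverse-polynomial precision, so all steps take polynomial time.

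For the converse, any injective code uses at least $n-L$ bits on a uniform string with probability $1-o(1)$. By Lemma \ref{prg}(c), a polynomial-time encoder does the same on some source of that lemma. By (b), that source has $\log(1/P(x))\le(1-\delta+2\zeta)n+L$ with probability $1-o(1)$. Let $\delta\to\sigma/2$ and $\zeta\to0$.
\end{proof}

\section{Samplable Sources}\label{sec:samp}

The gain over $1-\beta$ came from the bound on memory. If only the running time of the source is bounded, the gain is either complete or absent. This is a short application of known tools. Obstacles to estimating entropy at run time were already stressed in \cite{BH}.

Fix a universal machine. Let $\mathcal P_m$ consist of the processes satisfying (\ref{promise}) whose first $m^2$ bits are sampled, on input $m$ and within $m^4$ steps, by a program of at most $\log m$ bits. Extractors for $\mathcal P$ and their efficiencies are defined as for $\cH$.

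We say that \emph{one-way functions fail} if every polynomial-time function can be inverted on random inputs by polynomial-size circuits, with inverse-polynomial probability, at all large lengths. We use two facts.
\begin{itemize}
\item If they do not fail, there is a polynomial-time generator with one bit of stretch that polynomial-size circuits cannot distinguish from uniform with inverse-polynomial advantage at all large lengths \cite{HILL}. Iterating it gives any polynomial stretch.
\item If they fail, then for every polynomial-time samplable family $Q_m$ and every constant $c$, there are polynomial-size circuits $B$ with $Q_m(x)\le B(x)\le2Q_m(x)$, except with probability $m^{-c}$ over $x\sim Q_m$ \cite{ILu,ILe}; see also \cite{IRS}.
\end{itemize}

\begin{Theorem}
For each $0<\beta<1$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some polynomial-size extractor for $\mathcal P$ has efficiency above $1-\beta$ on the fair coin.
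\item[(ii)] Some seedless polynomial-size extractor for $\mathcal P$ has $\eta_{\rm w}\ge1$.
\item[(iii)] One-way functions fail.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly (ii) implies (i).

Assume (i). As in Section \ref{sec:lim}, there are rationals $0<\delta<\beta$ and $\zeta>0$ such that the extractor stops within $n=\lfloor m/(1-\delta+3\zeta)\rfloor$ fair bits with constant probability, for all large $m$. Suppose (iii) is false, and take the generator with seed length $r$. Put $m=r^C$, where the constant $C\ge2$ is large enough that $n$ bits can be generated in time $m^2$. Place its output in an evenly spaced fraction $\delta$ of the first $n$ positions, and use fair bits elsewhere. This source is in $\mathcal P_m$, and its first $n$ bits take at most $2^{(1-\delta)n+r+1}=2^{m-\Omega(m)}$ values. So the extractor stops within $n$ of its bits only with probability $o(1)$. This distinguishes the generator for all large $r$, a contradiction.

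Assume (iii). Set $k=m+L^2$ and $n_0=\lceil k/(1-\beta)\rceil$. Let $Q_m$ choose one of the fewer than $2m$ programs and a length $n\le n_0$ at random, and output the first $n$ bits of a sample, padded if necessary. For some $K=O(m^2)$, every source in $\mathcal P_m$ has $P(x)\le KQ_m(x)$ for $|x|\le n_0$. Take $B$ with $c=6$, and stop when $B(x)\le2^{-k}/K$ or $|x|=n_0$.

Except with probability $O(m^{-4})$, the circuit $B$ is accurate on all prefixes. In that case $P(X_m)\le2^{-k}$. Also, $X_m$ extends by one bit a string with $Q_m>2^{-k}/(2K)$. Hence $H(X_m)\le k+O(L)$. By the leftover hash lemma \cite{HILL}, a random linear map of the padded input has expected error $O(m^{-4})$ on each source. There are fewer than $2m$ laws to consider, so one fixed map has error $O(m^{-3})$ on all of them. This proves (ii).
\end{proof}

\section{Conclusion and Discussion}\label{sec:end}

For the sources considered here, the computational difficulty of variable-length extraction lies in deciding when to stop. Suppose the extractor must allow for $m^\sigma$ hidden states and the promised min-entropy rate is low. Under the sparse parity assumption, polynomial time then costs a fraction $\sigma/2$ of the entropy of a fair coin, and a collision test loses no more than this on any fixed source. For $\sigma<1/2$, a semidefinite relaxation loses at most $\sigma/(2-2\sigma)$ on every source in the class. Neither stopping rule needs the promise (\ref{promise}) to be sound. We used it only to obtain the seed and to bound the input length.

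Three questions remain open. The first is the exact worst-case efficiency. The relaxation needs each phrase to be repeated about $S$ times, and we do not know whether this is necessary. The second is whether unlimited time still reaches Shannon's limit for some $\sigma\ge1/2$. The third concerns speed of convergence. Our lower-order losses vanish only like powers of $1/\log m$, and practical versions of the two rules would need a finer analysis.

\end{document}
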